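# Mean square efficiency of minimum disparity estimators in controlled branching processes with additive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum disparity estimators of the offspring parameter of a supercritical controlled branching process are known to be efficient in distribution. We determine when they are also efficient in mean square, given survival. The process has one ancestor and an additive control. The offspring law belongs to a smooth one-parameter family on a compact interval, with all moments finite and positive mass at zero. Let $\mu$ be the growth rate and $\gamma$ the slope of the one-generation generating function at the extinction probability. We find the local asymptotic minimax mean squared error, with its exact constant, and a corrected likelihood estimator that attains it. The maximum likelihood, minimum Hellinger and minimum negative exponential disparity estimators attain it if $\gamma\mu<1$. At parameter values where $\gamma'\ne0$, they miss it by a constant factor if $\gamma\mu=1$, and by a factor of the order of the number of generations if $\gamma\mu>1$. The last case occurs for every supercritical negative binomial model with dispersion parameter below one and binomial control.

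## 1. Introduction

Branching processes describe populations whose members reproduce independently according to a common law. In a controlled branching process (CBP), a random mechanism fixes the number of progenitors in each generation, so that migration or culling can be modelled. Inference usually rests on one trajectory and is made conditionally on survival.

Likelihood estimation for branching processes goes back to Harris (1948). Its efficiency was studied by Heyde (1975) and belongs to the theory of locally asymptotically mixed normal experiments (Jeganathan, 1982; Basawa and Scott, 1983). Robust alternatives were developed by Sriram and Vidyashankar (2000) and, for CBPs, by González, Minuesa and del Puerto (2015), referred to below as GMP. The latter use the minimum disparity estimators (MDEs) of Lindsay (1994). Theorem 5 of GMP states that, under regularity conditions, the error of an MDE multiplied by the square root of the number of progenitors has the optimal normal limit. Their simulated example measures efficiency differently, by ratios of mean squared errors (MSEs).

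These two notions need not agree. A surviving population may stay small for almost all of the $n$ observed generations. This is exponentially unlikely, but the MSE is itself exponentially small. We determine how far the efficiency theorem extends to the MSE.

We work with one ancestor, an additive control, and a smooth family of supercritical offspring laws with all moments finite and mass at zero. This setting contains the example of GMP. Let $\mu>1$ and $\gamma<1$ be the slopes of the one-generation generating function at its two fixed points in $[0,1]$, and define $\kappa$ by $\gamma=\mu^{-\kappa}$. For a class of MDEs that includes the maximum likelihood estimator (MLE), we obtain the following orders. The results on MDEs in the last two rows require $\gamma'(\theta)\neq0$.

| Regime | Minimax MSE | MSE of an MDE | Ratio |
|---|---|---|---|
| $\gamma\mu<1$ | $\mu^{-n}$ | $\mu^{-n}$ | tends to 1 |
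| $\gamma\mu=1$ | $n\mu^{-n}$ | $n\mu^{-n}$ | bounded, with lower limit above 1 |
| $\gamma\mu>1$ | $\gamma^n n^{\kappa-1}$ | $\gamma^n n^{\kappa}$ | of order $n$ |

The lower bound holds for all estimators. It is attained, constant included, by subtracting $n\log\gamma(\theta)$ from the log-likelihood.

The closest earlier results are of two kinds. Ney and Vidyashankar (2003) found a trichotomy with the same threshold for the harmonic moments of a single generation size. González, Minuesa, del Puerto and Vidyashankar (2026) obtained versions for CBPs. These papers apply it to deviations of one-step ratios, not to optimality among estimators. Braunsteins, Hautphenne and Minuesa (2022) showed that conditioning on survival makes the MLE inconsistent in the *subcritical* case, and constructed consistent replacements. We show that this bias can also govern the risk in the supercritical case, where the MLE is consistent. To our knowledge, both the minimax bound and the suboptimality of the MLE in mean square are new.

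The proofs use Harris's decomposition of a surviving tree (Athreya and Ney, 1972, Chapter I), cut at the first branching point as in Mörters and Ortgiese (2008). They also use the weighted van Trees method (Bobrovsky, Mayer-Wolf and Zakai, 1987; Gill and Levit, 1995).

Section 2 presents the model and Section 3 the estimators. Section 4 contains the efficiency results, and Section 5 relates them to robustness. Examples are given in Section 6 and concluding remarks in Section 7. The proofs of the lemmas and theorems are in the Appendix.

## 2. The probability model

We consider the CBP
$$Z_0=1,\qquad Z_{n+1}=\sum_{j=1}^{\phi_n(Z_n)}X_{nj},\qquad \phi_n(k)=\sum_{i=1}^k\zeta_{ni},$$
where all the variables $X_{nj}$ and $\zeta_{ni}$ are independent and take nonnegative integer values. The $X_{nj}$ have law $p=p(\theta)$, generating function $f$ and mean $m$. The $\zeta_{ni}$ have a common generating function $\psi$ that does not depend on $\theta$. Such *additive* controls include the binomial and Poisson ones, and the Bienaymé–Galton–Watson (BGW) process. We assume the following throughout.

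**(B1)** The parameter set $\Theta$ is a nondegenerate compact interval, and the family is identifiable. The support $\mathcal K$ of $p(\theta)$ contains 0 and does not depend on $\theta$. For every $r$, $\sup_\theta\sum_k k^rp_k(\theta)<\infty$. For $k\in\mathcal K$, $\log p_k$ is three times continuously differentiable, and these three derivatives are bounded by $C(1+k)^d$ for some integer $d\geq1$. With $u_k=(\log p_k)'$, the Fisher information $I=\sum_k u_k^2p_k$ is positive.

**(B2)** The $\zeta_{ni}$ have mean $\tau$ and finite variance, and $\mu=\tau m>1$ on $\Theta$.

Each individual generates a number of progenitors with generating function $\psi$. We call their offspring its *children*, and the list of their offspring numbers its *mark*. Then $\{Z_n\}$ is a BGW process with generating function $g=\psi\circ f$. Its extinction probability $q$ lies in $(0,1)$. Put
$$\gamma=g'(q)\in(0,1),\qquad \Lambda=\log\gamma,\qquad \kappa=-\Lambda/\log\mu .$$
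Thus $\gamma\mu<1$ if and only if $\kappa>1$. Primes on $\gamma$ and $\Lambda$ denote derivatives in $\theta$.

We write $P,E$ for the unconditional law. We write $\mathbb P,\mathbb E$ for the law given $\{Z_n\to\infty\}$, which is the law used in the limit theorem of GMP. An estimator is any function of the tree $\mathcal T_n$ formed by the marks of generations $0,\dots,n-1$. Its risk is
$$\mathrm{MSE}(\hat\theta_n,\theta)=\mathbb E_\theta(\hat\theta_n-\theta)^2 .$$
Let $N_{n,k}$ count the progenitors in $\mathcal T_n$ with $k$ offspring. Put $\Delta=\sum_kN_{n,k}$ and $\hat p_n=N_n/\Delta$. On survival, $\Delta\ge n$. We write $\langle x,y\rangle=\sum_{k\in\mathcal K}x_ky_k$.

Slowly growing trees are built from the following pieces. A *block* $b$ is a finite marked tree in which one child of the root, the *bud*, is left without a mark or descendants. Let $w_\theta(b)$ be the product of the probabilities of its marks. Since
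$$\sum_bw_\theta(b)=\sum_kP(Z_1=k)\,kq^{k-1}=\gamma,$$
the weights $w_\theta/\gamma$ form a probability distribution, the *block law*. Let $N_{b,k}$ count the progenitors of $b$ with $k$ offspring. Put $D_b=\sum_kN_{b,k}$ and $|b|=\sum_k(1+k)N_{b,k}$. Under the block law, define
$$\beta=E D_b,\qquad \pi=\beta^{-1}E N_b,\qquad J=\operatorname{Var}\langle u,N_b\rangle .$$
The parent progenitor of the bud has offspring law proportional to $kp_kq^{k}$. Every other progenitor has law proportional to $p_kq^k$. By Wald's identity,
$$\pi_k=\frac1\beta\,\frac{kp_kq^{k-1}}{f'(q)}+\Big(1-\frac1\beta\Big)\frac{p_kq^k}{f(q)} .\tag{2.1}$$

**Lemma 1.** *There is $y>1$ with $\sup_\theta Ey^{|b|}<\infty$. The function $\Lambda$ is $C^3$, the functions $\beta$ and $J$ are $C^1$, and $\Lambda'=\beta\langle u,\pi\rangle$. The block law is identifiable, and its Fisher information is $J>0$.*

## 3. Minimum disparity estimation

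For a distribution $\nu$ on $\mathcal K$, the disparity generated by a function $G$ is
$$\rho(\nu,t)=\sum_k p_k(t)\,G\big(\nu_k/p_k(t)-1\big).$$
We take $G$ strictly convex and continuous on $[-1,\infty)$, and $C^1$ on $(-1,\infty)$, with $G(0)=G'(0)=0$. Its residual adjustment function is $A(\delta)=(1+\delta)G'(\delta)-G(\delta)$, extended by continuity to $\delta=-1$. We impose the inequality of Lindsay (1994), which is also used by GMP.

**(B3)** There is $B$ such that $|A(y^2-1)-(y^2-1)|\le B(y-1)^2$ for all $y\ge0$.

After the usual standardization, (B3) holds for the likelihood disparity, where $A(\delta)=\delta$. It also holds for the Hellinger distance, where $A(\delta)=2(\sqrt{1+\delta}-1)$, and for the negative exponential disparity, where $A(\delta)=2-(2+\delta)e^{-\delta}$.

Let $T(\nu)$ be any minimizer of $\rho(\nu,\cdot)$ over $\Theta$. The MDE is $\tilde\theta_n=T(\hat p_n)$. For the likelihood disparity it is the MLE.

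We use the Hilbert norm $\|x\|^2=\sum_k(1+k)^{2d+2}x_k^2$. We apply $T$ only to distributions of finite norm for which $\rho(\nu,t)$ is finite at some $t$. These include $\hat p_n$ and, by (2.1), all mixtures of $p$ and $\pi$.

**Lemma 2.** *Assume (B3).*

*(i) $T$ is norm continuous at every $\nu$ for which the minimizer is unique.*

*(ii) Let $\Theta_0\subset\operatorname{int}\Theta$ be compact and $\varepsilon>0$. For $\theta\in\Theta_0$ and all $\nu$, we have $|T(\nu)-\theta|\le C\|\nu-p\|$ and*
$$\big|T(\nu)-\theta-I^{-1}\langle u,\nu-p\rangle\big|\le\varepsilon\|\nu-p\|+C_\varepsilon\|\nu-p\|^2 .$$

We compare the MDEs with a *corrected likelihood estimator* $\theta_n^*$, defined as any maximizer over $\Theta$ of
$$\ell_n^*(t)=\sum_kN_{n,k}\log p_k(t)-n\log\gamma(t).$$
It depends only on $n$, the counts $N_n$ and the model, including the control law.

## 4. Asymptotic efficiency

The benchmark is
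$$\mathcal I_n=nJ+(\Delta-n\beta)^+I,\qquad r_n(\theta)=\mathbb E_\theta[1/\mathcal I_n].$$
Here $\mathcal I_n$ assigns information $J$ to each of $n$ blocks, and information $I$ to each remaining progenitor. We write $a_n\asymp b_n$ when $a_n/b_n$ stays between two positive constants for large $n$.

**Theorem 1.** *Under (B1) and (B2),*
$$r_n\asymp\mathbb E[1/\Delta]\asymp\begin{cases}\mu^{-n},&\gamma\mu<1,\\ n\mu^{-n},&\gamma\mu=1,\\ \gamma^nn^{\kappa-1},&\gamma\mu>1,\end{cases}$$
*uniformly on compact sets contained in one of the three regions. If $\gamma\mu\le1$, then $r_n\sim\mathbb E[1/(I\Delta)]$.*

The next result identifies $r_n$ as the local asymptotic minimax risk.

**Theorem 2.** *Assume (B1) and (B2).*

*(i) For every nondegenerate interval $\Theta_1\subseteq\Theta$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\theta_n}\ \sup_{\theta\in\Theta_1}\frac{\mathrm{MSE}(\hat\theta_n,\theta)}{r_n(\theta)}\ge1 .$$

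*(ii) $\mathrm{MSE}(\theta_n^*,\theta)/r_n(\theta)\to1$, uniformly on compact subsets of $\operatorname{int}\Theta$.*

We can now say when the MDEs reach this bound.

**Theorem 3.** *Assume (B1)–(B3), and fix $\theta\in\operatorname{int}\Theta$. Put $Q_n=\mathrm{MSE}(\tilde\theta_n,\theta)/r_n(\theta)$.*

*(i) If $\gamma\mu<1$, then $Q_n\to1$.*

*(ii) If $\gamma\mu=1$ and $\gamma'(\theta)\ne0$, then $1<\liminf Q_n\le\limsup Q_n<\infty$.*

*(iii) If $\gamma\mu>1$ and $\gamma'(\theta)\ne0$, then $\mathrm{MSE}(\tilde\theta_n,\theta)\asymp\gamma^nn^\kappa$ and $Q_n\asymp n$.*

**Remark 1.** The proof uses only Lemma 2(ii). The theorem therefore holds for every $\Theta$-valued functional of $\hat p_n$ that has this expansion.

## 5. Robustness

The loss in Theorem 3 can be read as a contamination effect. On a slowly growing tree, $\hat p_n$ is close to
$$p_\alpha=(1-\alpha)p+\alpha\pi\qquad\text{at}\qquad \alpha=\alpha_n=\min\{1,n\beta/\Delta\}.$$
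The risk in the uncontaminated model thus contains an average of the squared bias under contamination by $\pi$.

**Theorem 4.** *Assume (B1)–(B3), and fix $\theta\in\operatorname{int}\Theta$ with $\gamma\mu\ge1$. If $\rho(p_\alpha,\cdot)$ has a unique minimizer for every $\alpha\in[0,1]$, then*
$$\mathrm{MSE}(\tilde\theta_n,\theta)=r_n+\mathbb E\big(T(p_{\alpha_n})-\theta\big)^2+o(\gamma^nn^\kappa).$$

The law of $\alpha_n$ does not depend on the disparity. By Lemmas 1 and 2, all the curves $\alpha\mapsto T(p_\alpha)$ have the same slope $\Lambda'/(\beta I)$ at zero. This is why no disparity satisfying (B3) avoids the loss.

Efficiency can nevertheless be restored without changing the limiting behaviour under contamination. Define $\tilde\theta_n^{*}=\tilde\theta_n$ if $\Delta>n^3$, and $\tilde\theta_n^{*}=\theta_n^*$ otherwise.

**Theorem 5.** *Under (B1)–(B3), $\mathrm{MSE}(\tilde\theta_n^*,\theta)/r_n(\theta)\to1$ uniformly on compact subsets of $\operatorname{int}\Theta$. If the true offspring law is any law on $\mathcal K$ with mean greater than $1/\tau$, then almost surely on survival $\tilde\theta_n^*=\tilde\theta_n$ for all large $n$.*

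## 6. Examples

In both examples $\theta$ is the offspring mean and $\Theta\subset(1/\tau,\infty)$. Condition (B1) holds with $d=1$.

**Poisson offspring and Poisson control.** This is the model simulated by GMP. If $h(s)=e^{a(s-1)}$ with $a>0$, and $s<1$, the inequality $\sinh y>y$ for $y>0$ gives
$$h'(s)h'(1)<\Big(\frac{1-h(s)}{1-s}\Big)^2 .$$
Apply this to $f$ at $q$ and to $\psi$ at $f(q)$, and multiply. Since $\psi(f(q))=q$, the result is $\gamma\mu<1$. Theorem 3(i) therefore proves that the MSE ratios examined by GMP tend to one, given survival.

**Negative binomial offspring and binomial control.** Let
$$f(s)=\big(1+\theta(1-s)/a\big)^{-a},\qquad \psi(s)=1-\tau+\tau s,$$
with known dispersion parameter $a>0$ and $0<\tau\le1$. Define $x>0$ by $e^x=1+\theta(1-q)/a$. The equation $g(q)=q$ gives
$$\mu=\frac{a(e^x-1)}{1-e^{-ax}},\qquad \gamma=\frac{a(1-e^{-x})}{e^{ax}-1},\qquad \gamma\mu=\Big(\frac{a\sinh(x/2)}{\sinh(ax/2)}\Big)^2 .$$
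The inequalities $1-e^{-y}<y<e^y-1$ show that $d\mu/dx>0$ and $d\gamma/dx<0$. Hence $\gamma'(\theta)<0$. Since $\sinh(y)/y$ is increasing, cases (i), (ii) and (iii) of Theorem 3 occur for $a>1$, $a=1$ and $a<1$, respectively, at every interior $\theta$.

Thus MDEs are already inefficient in mean square for the geometric BGW process. For $a<1$, the range used to model superspreading (Lloyd-Smith et al., 2005), their relative efficiency tends to zero. The same holds for Harris's estimator $\sum_{l=1}^nZ_l/\Delta$, because the MLE is its projection onto $\Theta$.

## 7. Concluding remarks

Under (B1)–(B3), and where $\gamma'\ne0$, the efficiency theorem of GMP extends to the mean squared error exactly when $\gamma\mu<1$. Otherwise the MDEs and the MLE make errors of constant size on trees with $\Delta$ of order $n$. These trees have probability of order $\gamma^nn^\kappa$, so they do not affect the limit distribution. The corrected likelihood removes their bias and attains the minimax risk.

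Additivity of the control is essential to our proofs, and we make no claim for general controls. The robustness statement in Theorem 5 is asymptotic: on small trees the estimator uses the likelihood.

## Appendix

Constants $C,c>0$ do not depend on $n$. Except in the parts of the proofs of Theorems 3 and 4 where $\theta$ is fixed, constants and $o(\cdot)$ terms are uniform over the stated range of $\theta$.

By the implicit function theorem, $q$ is $C^1$. By compactness, $q$ and $\gamma$ stay away from 0 and 1, $\mu$ stays away from 1 and $\infty$, and $\kappa$ stays away from 0 and $\infty$. The Cauchy–Schwarz inequality gives
$$\sum_k(1+k)^d|x_k|\le C\|x\|,\qquad \sum_{k\ge M}(1+k)^d|x_k|\le M^{-1/2}\|x\| .\tag{A.1}$$

### Proof of Lemma 1

Fix $x_0\in(\max_\Theta q,1)$, so that $g(x_0)<x_0$ on $\Theta$. By compactness there is $y>1$ such that $x_0y<1$, $yf(x_0y)<1$ and $\psi(yf(x_0y))\le x_0$ on $\Theta$.

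Define $w(\mathsf t)$ and $|\mathsf t|$ for finite marked trees as for blocks. Induction on the height gives $\sum_{\mathsf t}w(\mathsf t)y^{|\mathsf t|}\le x_0$. Therefore
$$\sum_bw(b)y^{|b|}\le\frac{\partial}{\partial x}\psi(yf(xy))\Big|_{x=x_0}\le\mu y^2 .$$

The first three derivatives of $w_\theta(b)$ are bounded by $C|b|^{3d}w_\theta(b)$. The series defining $\gamma$, $\beta$ and $J$ can thus be differentiated termwise as often as stated. The score of the block law is $\langle u,N_b\rangle-\Lambda'$. It has mean zero, which gives the formula for $\Lambda'$, and its variance is $J$.

Suppose that $\langle\lambda,N_b\rangle$ is the same for all blocks of positive weight. Choose a possible value $z\ge\tau$ of $\zeta$. Since $zm>1$, the root can have two or more children. Hence some block contains a childless marked individual with $z$ progenitors. Give one of these progenitors $k\in\mathcal K$ offspring, each of them childless with $z$ progenitors. Comparing the two blocks yields
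$$\lambda_k=\lambda_0(1-kz).$$

If $J=0$, this applies to $\lambda=u$. Then $0=\langle u,p\rangle=u_0(1-zm)$, so $u=0$, contradicting $I>0$.

If the block laws at $t\ne\theta$ coincide, it applies to $\lambda=\log p(t)-\log p(\theta)$. Then $\langle\lambda,p(\theta)\rangle$ and $\langle\lambda,p(t)\rangle$ both have the sign of $-\lambda_0$. But the first is negative and the second is positive. ∎

Let $K(\theta,t)$ and $K_b(\theta,t)$ be the Kullback–Leibler divergences from $\theta$ to $t$ for the offspring law and the block law. Lemma 1, Taylor's formula and compactness give, with $e=t-\theta$,
$$K\asymp e^2,\qquad K_b\asymp e^2,\qquad \partial_tK=Ie+O(e^2),\qquad \partial_tK_b=Je+O(e^2).\tag{A.2}$$

### Proof of Lemma 2

*(i)* By (B3), $|A(\delta)|\le(1+B)|\delta|$. The $k$th term of
$$-\partial_t\rho(\nu,t)=\sum_ku_k(t)p_k(t)A\big(\nu_k/p_k(t)-1\big)$$
is therefore at most $C(1+k)^d(\nu_k+p_k(t))$ in absolute value. By (A.1), the series converges uniformly in $t$ and on norm-bounded sets of $\nu$. So $\nu_i\to\nu$ implies $\partial_t\rho(\nu_i,\cdot)\to\partial_t\rho(\nu,\cdot)$ uniformly. Every limit point of $T(\nu_i)$ then minimizes $\rho(\nu,\cdot)$.

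*(ii)* Put $D=\|\nu-p\|$, $t=T(\nu)$ and $e=t-\theta$. The unique minimizer of $\rho(p(\theta),\cdot)$ is $\theta$. By (i) and compactness, $e\to0$ as $D\to0$, uniformly on $\Theta_0$. For small $D$ the derivative therefore vanishes at $t$, and (B3) gives
$$0=\langle u(t),\nu\rangle+O\Big(\sum_k(1+k)^d\big(\sqrt{\nu_k}-\sqrt{p_k(t)}\big)^2\Big).$$

The first term equals $\langle u,\nu-p\rangle-Ie+O(|e|D+e^2)$. Since $(\sqrt{p_k})'=u_k\sqrt{p_k}/2$, the sum is at most $Ce^2+2S$, where
$$S=\sum_k(1+k)^d(\sqrt{\nu_k}-\sqrt{p_k})^2\le C_MD^2+M^{-1/2}D .$$
Here we bounded the squares by $(\nu_k-p_k)^2/p_k$ for $k<M$, and by $|\nu_k-p_k|$ for $k\ge M$.

Hence $S=o(D)$. It follows that $e=O(D)$, and then that $Ie=\langle u,\nu-p\rangle+o(D)$. For $D$ bounded away from zero, both assertions follow from the boundedness of $\Theta$. ∎

### Decomposition of the surviving tree

Call an individual *immortal* if it has infinitely many descendants. Let $F$ be the event that the root has at least two immortal children, so that $P(F)=(1-\gamma)(1-q)$. Under $\mathbb P$, let $L$ be the generation of the first individual with at least two immortal children.

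By the branching property, $\mathbb P(L=l)=(1-\gamma)\gamma^l$. Given $L=l$, the tree is a chain of $l$ independent blocks $b_0,\dots,b_{l-1}$, each grafted on the bud of its predecessor. The chain is followed by an independent tree with law $P(\cdot\mid F)$, which we call the *crown*.

Put $H=(n-L)^+$, and let $\mathbb P_h,\mathbb E_h$ denote conditioning on $H=h$. For $0\le h\le n$ we have $\mathbb P(H=h)\asymp\gamma^{n-h}$, and under $\mathbb P_h$,
$$N_n=\sum_{i<n-h}N_{b_i}+N'-R .\tag{A.3}$$
Here $N'$ counts the progenitors in the first $h$ generations of the crown, and we put $D'=\sum_kN'_k\le\Delta$. The vector $R$ counts the progenitors of these blocks that lie in generation $n$ or later. It satisfies
$$\sum_k(1+k)R_k\le\sum_{i<n-h}|b_i|\,\mathbf 1\{|b_i|\ge n-i\}.$$
By Lemma 1 and Minkowski's inequality, all moments of $\|R\|$ are bounded. Moreover, $\mathbb E_h\Delta\le C(n+\mu^h)$.

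Define
$$W=N_n-\Delta p-n\beta(\pi-p),\qquad U=\langle u,W\rangle=\langle u,N_n\rangle-n\Lambda',\qquad V=1+\|W\|/\sqrt\Delta .$$
Note that $|U|\le CV\sqrt\Delta$ and $\mathcal I_n\asymp\Delta$.

Let $x$ range over $\{2^in:i\ge1\}$, and put
$$\mathcal D_x=\{x/2\le\Delta<x\},\qquad s_n=\sum_xx^{-1}\min\{1,\gamma^nx^\kappa\}.$$

**Lemma 3.** *For $r\geq0$, $M\ge2$, $\varepsilon>0$ and all large $n$:*

*(a) $\mathbb E[V^r;\mathcal D_x]\le C_r\min\{1,\gamma^nx^\kappa\}$, and hence $\mathbb E[V^r/\Delta]\le C_rs_n$.*

*(b) $\mathbb E[V^r/\Delta;\ \Delta\mu^{-H}\notin[1/M,M]]\le C_rM^{-c}s_n$.*

*(c) $\mathbb E[1/\Delta]\ge c\sum_{h\le n}\gamma^{n-h}/(n+\mu^h)\ge c's_n$.*

*(d) $\mathbb P(\Delta<n(\beta-\varepsilon))\le C_\varepsilon\gamma^nn^{-2}=o(s_n)$.*

*(e) There is $M'$, depending on $M$, with $\mathbb P(Mn\le\Delta\le M'n)\ge c_M\gamma^nn^\kappa$.*

*Proof.* We first show that, for real $x\ge1$,
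$$\mathbb P_h(\Delta\le x)\le C\min\{1,x\mu^{-h}\}^{2\kappa}.\tag{A.4}$$

Under $\mathbb P$, the numbers $Z_l^*$ of immortal individuals form a BGW process with generating function
$$g^*(s)=\frac{g(q+(1-q)s)-q}{1-q}\le\gamma s+(1-\gamma)s^2 .$$
It has mean $\mu$ and bounded variance. The limit of $Z_l^*/\mu^l$ therefore has mean one and bounded second moment. Its Laplace transform $\varphi$ satisfies $\varphi(\mu s)=g^*(\varphi(s))$, and $\varphi(s_0)\le1-c$ for some fixed $s_0$.

The numbers $y_i=\varphi(s_0\mu^i)$ thus decrease geometrically, and
$$y_i\le\gamma^i\prod_l(1+y_l/\gamma)\le C\gamma^i .$$
This gives the classical bound $\varphi(s)\le Cs^{-\kappa}$. By the Markov and conditional Jensen inequalities,
$$\mathbb P(Z_l^*\le x)\le 3\varphi(\mu^l/x)\le C(x\mu^{-l})^\kappa .$$
Every immortal individual generates a progenitor. So for $h\ge2$, $D'$ dominates the sum of two independent copies of $Z_{h-2}^*$. This proves (A.4), which is trivial for $h\le1$.

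Next we use the Marcinkiewicz–Zygmund and Doob inequalities. For centred i.i.d. vectors $\xi_i$ in a Hilbert space and $r\ge2$, they give
$$E\max_{j\le x}\Big\|\sum_{i\le j}\xi_i\Big\|^r\le C_rx^{r/2}E\|\xi_1\|^r .$$
By (A.3), $W$ is the sum of four terms:

- a sum of $n-h$ centred i.i.d. block terms;
- the crown term $N'-D'p$;
- the deterministic term $-h\beta(\pi-p)$;
- a remainder with bounded moments.

Before conditioning on $F$, the crown term is a centred random walk evaluated at time $D'$. Since $P(F)\ge c$, we obtain $\mathbb E_h[V^r;\mathcal D_x]\le C_r(1+h/\sqrt x)^r$.

Also $h/\sqrt x\le C(1+\log^+(\mu^h/x))$. Hölder's inequality with exponents $8$ and $8/7$, together with (A.4), gives
$$\mathbb E_h[V^r;\mathcal D_x]\le C_r\min\{1,x\mu^{-h}\}^{3\kappa/2}.$$
In particular $\mathbb E[V^r;\mathcal D_x]\le C_r$. Since $\gamma^{-h}=\mu^{\kappa h}$, we also have
$$\mathbb E[V^r;\mathcal D_x,H=h]\le C_r\gamma^nx^\kappa\min\{(\mu^h/x)^\kappa,(x/\mu^h)^{\kappa/2}\}.\tag{A.5}$$
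Summing over $h$ proves (a).

For (b), only those $h$ with $x\mu^{-h}\notin[2/M,M]$ contribute to (A.5). The expectation is therefore at most
$$C_r\sum_xx^{-1}\min\{1,M^{-\kappa/2}\gamma^nx^\kappa\}.$$
The terms with $x\le M^{1/4}\mu^n$ contribute at most $C_rM^{-\kappa/4}s_n$. The others contribute at most $C_rM^{-1/4}\mu^{-n}$, and $s_n\ge c\mu^{-n}$.

For (c), Jensen's inequality under each $\mathbb P_h$ gives the first bound. For the second, match each $x\le\mu^n$ with the $h$ such that $\mu^h\le x<\mu^{h+1}$. Each $h$ is used a bounded number of times. The terms with $x>\mu^n$ are controlled by the term $h=n$.

For (d), suppose first that $h\le\varepsilon n/(2\beta)$. By (A.3) and the moment bounds, the event has $\mathbb P_h$-probability at most $C_{r,\varepsilon}n^{-r}$ for every $r$. Combining this with (A.4) bounds it by
$$C_{r,\varepsilon}n^{-r/4}\min\{1,n\mu^{-h}\}^{3\kappa/2}.$$
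These $h$ contribute at most $C_{r,\varepsilon}\gamma^nn^{\kappa-r/4}$. By (A.4), the remaining $h$ contribute at most $C\gamma^nn^{2\kappa}\sum_{h>\varepsilon n/(2\beta)}\gamma^h$. Take $r$ large, and note that $s_n\ge c\gamma^nn^{\kappa-1}$.

For (e), use (A.4) to fix a small $\delta$ such that $\mathbb P_h(\Delta\le\delta\mu^h)\le1/4$. Let $h$ be the least integer with $\delta\mu^h\ge Mn$. Markov's inequality gives $\mathbb P_h(\Delta>M'n)\le1/4$ for large $M'$. Finally, $\mathbb P(H=h)\ge c\gamma^nn^\kappa$. ∎

### Proof of Theorem 1

Lemma 3(a) and (c) give $r_n\asymp\mathbb E[1/\Delta]\asymp s_n$, uniformly on $\Theta$. Summing the geometric series in $s_n$ gives the three orders.

Put $\kappa_1=\min\{\kappa,3/2\}$. Since $\min\{1,\gamma^nx^\kappa\}\le(x\mu^{-n})^{\kappa_1}$, Lemma 3(a) gives
$$\mathbb E[n^2/\Delta^2]\le C(n\mu^{-n})^{\kappa_1}.\tag{A.6}$$
The last assertion follows from $|\mathcal I_n^{-1}-(I\Delta)^{-1}|\le Cn/\Delta^2$. ∎

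### Proof of Theorem 2

Both parts rest on the following lemma.

**Lemma 4.** *Uniformly on $\Theta$, $\mathbb E[U^2/\mathcal I_n^2]=(1+o(1))r_n$.*

*Proof.* Let $\chi$ be a Lipschitz function with values in $[0,1]$, equal to 1 on $[1/M,M]$ and to 0 outside $[1/(2M),2M]$. By Lemma 3(b), it suffices to show for each fixed $M$ that
$$\mathbb E\big[(U^2-\mathcal I_n)\,\mathcal I_n^{-2}\chi(\Delta\mu^{-H})\big]=o(s_n).$$

Only those $h$ with $\mu^h\ge n/(2M)$ contribute. For them, $\sum_h\gamma^{n-h}\mu^{-h}\le C_Ms_n$ by Lemma 3(a) and (c). It is therefore enough to prove, uniformly over these $h$, that
$$\mu^{-h}\,\mathbb E_h\big[(U^2-\mathcal I_n)\,\omega(\Delta\mu^{-h})\big]\to0.\tag{A.7}$$
Here $\omega(y)=\chi(y)\mu^{2h}\big(nJ+(y\mu^h-n\beta)^+I\big)^{-2}$. This function is bounded and Lipschitz, with constants depending only on $M$. Note that $h\to\infty$ and $n=O(\mu^h)$.

Let $l=\lfloor h/2\rfloor$, and let $\mathcal F$ be generated by the marks of the first $l$ generations of the crown. Put $\hat D=E[D'\mid\mathcal F]$, computed without conditioning on $F$. The branching property gives
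$$E(D'-\hat D)^2\le C\mu^{2h-l}.$$
Since $P(F)\ge c$, (A.3) shows that, in $L^2(\mathbb P_h)$,
$$\Delta=n\beta+\hat D+o(\mu^h),\qquad \mathcal I_n=nJ+I\hat D+o(\mu^h).$$

Similarly, $U=U^b+U^c+O(h)$ in $L^4$, where $U^c=\langle u,N'\rangle$ and $U^b$ is the sum of the $n-h$ block scores. Both $U^b$ and $U^c$ are $O(\mu^{h/2})$ in $L^4$. For $U^c$ this follows from Minkowski's inequality: generation $i$ contributes a centred sum whose fourth moment is at most $CE\phi_i(Z_i)^2\le C\mu^{2i}$.

The variable $U^b$ is centred, has variance $(n-h)J$, and is independent of the crown. Put $\Omega=\omega((n\beta+\hat D)\mu^{-h})$. By the Cauchy–Schwarz inequality, the left side of (A.7) equals
$$\mu^{-h}P(F)^{-1}E\big[((U^c)^2-I\hat D)\,\Omega\,\mathbf 1_F\big]+o(1).$$

Let $F_l\in\mathcal F$ be the event that at least two children of the crown's root have descendants in generation $l$. Then $F\subseteq F_l$, and
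$$P(F_l\setminus F)\le\mu\big(q-P(Z_{l-1}=0)\big)\le\mu\gamma^{l-1}.$$
So we may replace $F$ by $F_l$ in the indicator, at a cost of $o(1)$.

Finally, $\Omega\mathbf 1_{F_l}$ is bounded and $\mathcal F$-measurable, and
$$E[(U^c)^2-I\hat D\mid\mathcal F]=(U^c_l)^2-ID'_l ,$$
where the subscript denotes restriction to the first $l$ generations. The right side has $L^1$ norm $O(\mu^l)=o(\mu^h)$. This proves (A.7). ∎

*Proof of (i).* Since $\kappa$ is continuous, $\Theta_1$ contains a nondegenerate interval $[t_1,t_2]$ on which one of the following holds:

- $\kappa>1$ throughout, in which case we put $\Psi=-\log\mu$;
- $\kappa\equiv1$, in which case we put $\Psi=\Lambda$;
- $\kappa<1$ throughout, with oscillation at most $1/2$, in which case we put $\Psi=\Lambda$.

Let $v(\theta)=(\theta-t_1)^2(t_2-\theta)^2$ and $v_n=ve^{-n\Psi}$. For each value $\mathsf t$ of $\mathcal T_n$ with $Z_n\geq1$, define
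$$\Pi(\mathsf t,\theta)=\frac{v_n(\theta)\,\mathbb P_\theta(\mathcal T_n=\mathsf t)}{\mathcal I_n},\qquad\text{where}\quad \mathbb P_\theta(\mathcal T_n=\mathsf t)=P_\theta(\mathcal T_n=\mathsf t)\frac{1-q^{Z_n}}{1-q}.$$

The last fraction and $\mathcal I_n$ have logarithms that are Lipschitz in $\theta$, uniformly in $n$ and $\mathsf t$. Thus, for almost every $\theta$,
$$\partial_\theta\Pi=(U+\xi)\Pi,\qquad |\xi|\le|v'/v|+n|\Lambda'-\Psi'|+C .$$
Since $\Pi$ vanishes at both endpoints, $\int\Pi\,d\theta=\int(\hat\theta_n-\theta)\,\partial_\theta\Pi\,d\theta$. Summing over $\mathsf t$ and applying the Cauchy–Schwarz inequality gives
$$\Big(\int v_nr_n\Big)^2\le\int v_n\,\mathrm{MSE}(\hat\theta_n,\theta)\ \cdot\int v_n\,\mathbb E\frac{(U+\xi)^2}{\mathcal I_n^2}.\tag{A.8}$$

We claim that $\int v_n\mathbb E[\xi^2/\mathcal I_n^2]=o(\int v_nr_n)$. Note that $v'^2/v$ is bounded.

If $\kappa>1$, then $v\xi^2\le Cn^2$ and $\mu^nr_n\asymp1$. The claim follows from (A.6).

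In the other two cases, $v\xi^2\le C$ and $\mathcal I_n\ge cn$. The left side is then at most $Cn^{-1}\int\gamma^{-n}r_n$. By Theorem 1, the maximum of $\gamma^{-n}r_n$ on $[t_1,t_2]$ is at most $C\sqrt n$ times its minimum. The claim follows again.

By the claim and Lemma 4, the last integral in (A.8) is $(1+o(1))\int v_nr_n$. Hence
$$\int v_n\,\mathrm{MSE}(\hat\theta_n,\theta)\ge(1-o(1))\int v_nr_n,$$
uniformly over estimators. This proves (i).

*Proof of (ii).* Since $N_n=W+(\Delta-n\beta)p+n\beta\pi$, we have the identity
$$\ell_n^*(t)-\ell_n^*(\theta)=\langle\log p(t)-\log p(\theta),W\rangle-(\Delta-n\beta)K(\theta,t)-nK_b(\theta,t).\tag{A.9}$$

Put $e=\theta_n^*-\theta$, and let $\mathcal G=\{\Delta\ge n(\beta-\varepsilon)\}$ with $\varepsilon$ small. On $\mathcal G$, (A.1) and (A.2) bound the right side of (A.9) by
$$C|t-\theta|\,\|W\|-c\Delta(t-\theta)^2 .$$
Therefore $|e|\le CV/\sqrt\Delta$ on $\mathcal G$.

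If $\theta_n^*$ is an interior point, differentiating (A.9) gives
$$0=U-\big((\Delta-n\beta)I+nJ\big)e+O(|e|\,\|W\|+\Delta e^2).$$
On $\mathcal G$, the coefficient of $e$ differs from $\mathcal I_n$ by at most $C\varepsilon n$. Hence
$$|e-U/\mathcal I_n|\le C\varepsilon V/\sqrt\Delta+CV^2/\Delta .$$
If $\theta_n^*$ is an endpoint, then $|e|\ge c$. In that case $V/\sqrt\Delta\ge c'$ on $\mathcal G$, and the same inequality holds.

By Lemma 3(a) and $\Delta\ge n$, the event $\mathcal G$ contributes at most $C(\varepsilon^2+1/n)s_n$ to $\mathbb E(e-U/\mathcal I_n)^2$. Its complement contributes at most
$$C\,\mathbb P(\mathcal G^c)+C\big(\mathbb E[V^4/\Delta]\,\mathbb P(\mathcal G^c)\big)^{1/2}=o(s_n),$$
by Lemma 3(d). Since $\varepsilon$ is arbitrary,
$$\mathbb E(\theta_n^*-\theta-U/\mathcal I_n)^2=o(s_n).\tag{A.10}$$
Lemma 4 completes the proof. ∎

### Proof of Theorem 3

Put $e=\tilde\theta_n-\theta$. By the definition of $W$,
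$$\hat p_n-p=\frac{n\beta}{\Delta}(\pi-p)+\frac W\Delta,\qquad \langle u,\hat p_n-p\rangle=\frac{U+n\Lambda'}{\Delta}.\tag{A.11}$$

On $\{\Delta>n^3\}$ we have $n/\Delta\le(n\Delta)^{-1/2}$. Also $|\mathcal I_n-I\Delta|\le Cn$. On this event, Lemma 2(ii) therefore gives
$$|e-U/\mathcal I_n|\le C(\varepsilon+n^{-1/2})V/\sqrt\Delta+C_\varepsilon V^2/\Delta .$$
By Lemma 3(a), uniformly on compact subsets of $\operatorname{int}\Theta$,
$$\mathbb E[(e-U/\mathcal I_n)^2;\ \Delta>n^3]=o(s_n).\tag{A.12}$$

From now on $\theta$ is fixed.

*(i)* If $\kappa>1$, Lemma 3(a) gives
$$\mathbb E[e^2+U^2/\mathcal I_n^2;\ \Delta\le n^3]\le C\gamma^nn^{3\kappa}=o(\mu^{-n}).$$
The assertion follows from (A.12) and Lemma 4.

*(ii) and (iii).* Let $\kappa\le1$ and $\Gamma_n=\gamma^nn^\kappa$. By Theorem 1, $r_n\asymp\Gamma_n$ if $\kappa=1$, and $r_n\asymp\Gamma_n/n$ if $\kappa<1$. Lemma 3(a) gives
$$\mathbb E[V^2/\Delta;\ \Delta\le n^3]\le C\Gamma_n\frac{\log n}n,\qquad \mathbb E[n^2/\Delta^2;\ \Delta>Mn]\le\frac{C\Gamma_n}M,\tag{A.13}$$
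and
$$\mathbb P(\Delta\le Mn)\le C_M\Gamma_n,\qquad \mathbb P(V>n^{1/4},\ \Delta\le Mn)=o(\Gamma_n).\tag{A.14}$$

From (A.12), (A.13) and Lemma 4,
$$\mathrm{MSE}(\tilde\theta_n,\theta)=r_n+\mathbb E[e^2;\ \Delta\le n^3]+o(\Gamma_n).\tag{A.15}$$
Lemma 2(ii) and (A.11) give $e^2\le C(n^2/\Delta^2+V^2/\Delta)$. Hence
$$\mathbb E[e^2;\ Mn<\Delta\le n^3]\le C\Gamma_n/M+o(\Gamma_n).\tag{A.16}$$
Together with (A.14), this shows that the expectation in (A.15) is $O(\Gamma_n)$.

For the reverse bound, assume $\Lambda'\ne0$. Consider the event $\{Mn\le\Delta\le M'n,\ V\le n^{1/4}\}$. On it, (A.11) and Lemma 2(ii) give
$$|e|\ge\frac n\Delta\Big(\frac{|\Lambda'|}I-C\varepsilon-\frac{C_\varepsilon}M\Big)-o(1).$$
Choose $\varepsilon$ small, then $M$ large, and then $M'$ as in Lemma 3(e). For large $n$, $|e|$ is bounded below on this event by a positive constant. By Lemma 3(e) and (A.14), the event has probability at least $c\Gamma_n$.

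The expectation in (A.15) is thus of exact order $\Gamma_n$. This proves (ii) and (iii). ∎

### Proof of Theorem 4

The bounds (A.13)–(A.16) did not use $\Lambda'\ne0$. By Lemma 2(ii) and (A.13),
$$\mathbb E[(T(p_{\alpha_n})-\theta)^2;\ \Delta>Mn]\le C\Gamma_n/M .$$
It therefore suffices to show, for each fixed $M$, that
$$\mathbb E\big[|\tilde\theta_n-T(p_{\alpha_n})|;\ \Delta\le Mn\big]=o(\Gamma_n).$$

By Lemma 3(d) and (A.14), we may restrict attention to the event where $\Delta\ge n(\beta-\varepsilon)$ and $V\le n^{1/4}$. There (A.11) gives
$$\|\hat p_n-p_{\alpha_n}\|\le C(\varepsilon+n^{-1/4}).$$
By Lemma 2(i), $T$ is continuous at every point of the compact segment $\{p_\alpha:0\le\alpha\le1\}$. Hence $|T(\nu)-T(p_\alpha)|\to0$ as $\|\nu-p_\alpha\|\to0$, uniformly in $\alpha$. Use $\mathbb P(\Delta\le Mn)\le C_M\Gamma_n$, and let $\varepsilon\to0$. ∎

### Proof of Theorem 5

Apply (A.10) on $\{\Delta\le n^3\}$ and (A.12) on its complement. This gives $\mathbb E(\tilde\theta_n^*-\theta-U/\mathcal I_n)^2=o(s_n)$, and Lemma 4 yields the first assertion.

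For any offspring law with mean greater than $1/\tau$, we have $\Delta\ge Z_{n-1}^*$ on survival. The process $Z^*$ is a supercritical BGW process in which every individual has a child. Keeping at most two children per individual gives a supercritical subprocess with bounded offspring numbers and no extinction, which grows geometrically almost surely. Hence $\Delta>n^3$ for all large $n$. ∎

## References

Athreya, K. B. and Ney, P. E. (1972). *Branching Processes*. Springer.

Basawa, I. V. and Scott, D. J. (1983). *Asymptotic Optimal Inference for Non-ergodic Models*. Springer.

Bobrovsky, B. Z., Mayer-Wolf, E. and Zakai, M. (1987). Some classes of global Cramér–Rao bounds. *Ann. Statist.* 15, 1421–1438.

Braunsteins, P., Hautphenne, S. and Minuesa, C. (2022). Parameter estimation in branching processes with almost sure extinction. *Bernoulli* 28. arXiv:2009.09695.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

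González, M., Minuesa, C. and del Puerto, I. (2015). Minimum disparity estimation in controlled branching processes. arXiv preprint, November 2015.

González, M., Minuesa, C., del Puerto, I. and Vidyashankar, A. N. (2026). Large deviations for controlled branching processes: random slopes, harmonic moments, and transfer principles. arXiv:2609.23696.

Harris, T. E. (1948). Branching processes. *Ann. Math. Statist.* 19, 474–494.

Heyde, C. C. (1975). Remarks on efficiency in estimation for branching processes. *Biometrika* 62, 49–55.

Jeganathan, P. (1982). On the asymptotic theory of estimation when the limit of the log-likelihood ratios is mixed normal. *Sankhyā A* 44, 173–212.

Lindsay, B. G. (1994). Efficiency versus robustness: the case for minimum Hellinger distance and related methods. *Ann. Statist.* 22, 1081–1114.

Lloyd-Smith, J. O., Schreiber, S. J., Kopp, P. E. and Getz, W. M. (2005). Superspreading and the effect of individual variation on disease emergence. *Nature* 438, 355–359.

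Mörters, P. and Ortgiese, M. (2008). Small value probabilities via the branching tree heuristic. *Bernoulli* 14, 277–299.

Ney, P. E. and Vidyashankar, A. N. (2003). Harmonic moments and large deviation rates for supercritical branching processes. *Ann. Appl. Probab.* 13, 475–489.

Sriram, T. N. and Vidyashankar, A. N. (2000). Minimum Hellinger distance estimation for supercritical Galton–Watson processes. *Statist. Probab. Lett.* 50, 331–342.
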